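\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}

\begin{document}
\title{A Method of Nearly Linear Cost for Regular\\ Absolute Value Equations of Fixed Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $Ax-|Bx|=d$ of order $n$ when $B$ has rank $r$. We assume that it is regular, meaning that $A-DB$ is nonsingular for every diagonal $D$ with entries in $[-1,1]$. No contraction or monotonicity condition is imposed. The problem reduces to $r$ equations containing $n$ absolute values. If the reduced equation has $\ell$-bit integer coefficients, we solve it exactly with $n(\ell+\log n)^{O(r^7)}$ bit operations, whereas enumerating sign patterns costs $n^{\Theta(r)}$. For real data with $B$ given in factored form, a prescribed accuracy requires $r+1$ linear systems with $A$ or $A^T$. For fixed $r$, the remaining work is $n$ times a polynomial in the logarithms of the dimension, the accuracy, the norms of the data and the condition number. The exact bound also holds for $P$-matrix linear complementarity problems with integer data whose matrix is a positive multiple of the identity plus a factored matrix of rank $r$. Without regularity, solvability cannot be decided in time $n^{o(r)}$ unless the exponential time hypothesis fails.
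\end{abstract}

\section{Introduction}
The subject of this paper is the new generalized absolute value equation (NGAVE)
\begin{equation}\label{ngave}
Ax-|Bx|=d,
\end{equation}
with $A,B\in\R^{n\times n}$, $d\in\R^n$, and the absolute value taken entrywise. Write $\DD$ for the set of $n\times n$ diagonal matrices with entries in $[-1,1]$. We call \eqref{ngave} \emph{regular} if $A-DB$ is nonsingular for all $D\in\DD$. This is the row $\mathcal W$-property of the pair $A+B$, $A-B$, used by Wu \cite{Wu} when he introduced the equation. It guarantees a unique solution for every $d$.

Kumar and Dhar \cite{KD} review the solvers available for \eqref{ngave} and add two more. They prove convergence of a Traub method when $\|(A-DB)^{-1}\|\,\|B\|<1/3$ for all sign matrices $D$, and of a two-step Picard method when $\rho(|A^{-1}||B|)<1$. Both hypotheses are much stronger than regularity, and both methods can fail on regular equations (Section \ref{sec:examples}). One would like an efficient method for which it is enough that the inverses $(A-DB)^{-1}$ exist.

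If $B$ is nonsingular, the substitution $z=Bx$ turns \eqref{ngave} into an ordinary absolute value equation. Solving all regular equations of that kind amounts to solving the $P$-matrix linear complementarity problem (LCP); see the survey \cite{Survey}. What is particular to the NGAVE is that $B$ may be singular, so we take its rank as a parameter. Let $B=UW$ with $U\in\R^{n\times r}$ and $W\in\R^{r\times n}$. Then $y=Wx$ satisfies $y-WA^{-1}|Uy|=WA^{-1}d$. This is an instance of the \emph{reduced equation}
\begin{equation}\label{red}
F(y):=Gy-V|Uy+b|-c=0,\qquad y\in\R^r,
\end{equation}
where $G\in\R^{r\times r}$, $V\in\R^{r\times n}$, $b\in\R^n$ and $c\in\R^r$. We call \eqref{red} \emph{regular} if $G-VDU$ is nonsingular for all $D\in\DD$.

Equation \eqref{red} can be solved by visiting all cells of an arrangement of $n$ hyperplanes in $\R^r$ \cite{EOS}. There can be on the order of $n^r$ cells, or $n^{r-1}$ when $b=0$. Faster methods in fixed dimension rely on additional structure. Prune-and-search \cite{Megiddo} uses convexity to decide on which side of a hyperplane the solution lies. The fixed point algorithms of \cite{FGMS,FH} need a contraction in a known $\ell_p$ norm. Regularity provides neither property. For $P$-matrix LCPs, the bounds for interior point methods depend on the handicap of the matrix \cite{KMNY,MVV}, and efficient algorithms are known for Hessenberg matrices \cite{GS} and for generalized problems with a fixed number of blocks \cite{GMR}. We know of no earlier method for all regular equations \eqref{red} in which the exponent of $n$ is independent of $r$ and the dependence on the number of digits is polynomial.

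We give such a method, with exponent one.

\begin{theorem}\label{main}
Suppose that \eqref{red} is regular and that $G,U,V,b,c$ have integer entries of absolute value at most $2^\ell$. Put $L=\ell+\lceil\log_2n\rceil+2$. A deterministic algorithm computes the exact solution with
\[
n\,L^{O(r^7)}
\]
bit operations. The constant in the exponent is absolute.
\end{theorem}

For entries with $(\log n)^{O(1)}$ bits the cost is $n^{1+o(1)}$, even if the rank grows as fast as $(\log n)^{1/8}$. At that rank, enumerating the cells takes superpolynomial time. The result concerns worst-case complexity, and its constants are too large for direct numerical use.

The proof rests on two facts. A convex relaxation of \eqref{red} on a small cell may be feasible although the solution is far away. We show that feasibility then confines the solution to a union of $O(r^2\log 2r)$ thin slabs, a number that does not depend on $n$. We also show, by a Ramsey-type argument, that for fixed $r$ only polynomially many in $L$ such unions can be generated before the solution is found.

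Section \ref{sec:prelim} fixes the notation and quotes three tools. Section \ref{sec:method} describes the method and proves Theorem \ref{main}. Section \ref{sec:examples} applies it to \eqref{ngave} and to LCPs and shows that regularity cannot be dropped. Section \ref{sec:concl} concludes. Table \ref{tab} compares the relevant results.

\begin{table}[htbp]
\centering\small
\caption{Hypotheses and guarantees of related methods.}\label{tab}
\begin{tabular}{p{3.7cm}p{4.9cm}p{4.7cm}}
\hline
Method & Hypothesis & Guarantee\\
\hline
Traub \cite{KD} & $\|(A-DB)^{-1}\|\,\|B\|<1/3$ & linear convergence\\
Two-step Picard \cite{KD} & $\rho(|A^{-1}||B|)<1$ & linear convergence\\
Newton \cite{RR} & e.g.\ $\|BA^{-1}\|_\infty<1/2$ & at most $n+1$ steps\\
Cell enumeration \cite{EOS} & rank $r$ & $O(n^r)$ linear systems\\
This paper & rank $r$, regular, integer data in \eqref{red} & $nL^{O(r^7)}$ bit operations\\
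\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
The following notation is used throughout.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or spectral norm, and $\rho(\cdot)$ is the spectral radius.
\item $u_i^T$ is the $i$th row of $U$, $v_i$ is the $i$th column of $V$, and $z_i(y)=u_i^Ty+b_i$.
\item A rational number is \emph{short} if its numerator and denominator have at most $(2r)^{O(1)}L$ bits. The implied constants are absolute. In particular, they do not depend on the iteration.
\item Bit operations are counted on a random access machine.
\end{itemize}

Since $\bigl||t|-|t'|\bigr|\le|t-t'|$, for any $y,y'$ there is $D\in\DD$ with
\begin{equation}\label{secant}
F(y)-F(y')=(G-VDU)(y-y').
\end{equation}
If \eqref{red} is regular, compactness of $\DD$ shows that $F$ is injective and has closed image. The image is open by invariance of domain. Hence \eqref{red} has exactly one solution, which we denote by $y^*$.

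We use three published results.

\begin{theorem}[{\cite[Chapter 6]{GLS}}]\label{thm:gls}
Consider rational polyhedra for which a bound is known on the encoding length of each defining inequality or, for polytopes, of each vertex. Exact linear optimization and exact separation reduce to each other in time polynomial in the dimension, this bound and the length of the query. If an optimal vertex exists, one can be found in the same time.
\end{theorem}

\begin{theorem}[\cite{CM}]\label{thm:net}
There is an integer $f=f(r)=O(r^2\log 2r)$ with the following property. Given a multiset of $m$ affine functions on $\R^r$ with short coefficients, one can select at most $f$ of them, deterministically and with $mL^{O(r^2)}$ bit operations, so that for every $t\in\R^r$: if more than $m/(6r)$ of the given functions satisfy $|\phi(t)|\le1$, then so does a selected one.
\end{theorem}

Theorem \ref{thm:net} is the linear-time construction of $\varepsilon$-nets with $\varepsilon=1/(6r)$. The ranges $\{\phi:|\phi(t)|\le1\}$ have VC-dimension $O(r)$. The construction needs their traces on any $k$ of the functions, and these are obtained by listing the faces of an arrangement of $2k$ hyperplanes.

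\begin{theorem}[\cite{APPRS}]\label{thm:apprs}
Finite multisets $X,X'\subset\R^k$ contain submultisets $X_1,X_1'$, of sizes at least $2^{-k-1}|X|$ and $2^{-k-1}|X'|$, such that either $x^Tx'\ge0$ for all $(x,x')\in X_1\times X_1'$, or $x^Tx'<0$ for all these pairs.
\end{theorem}

The next lemma removes degeneracy at a cost of few extra digits.

\begin{lemma}\label{lem:norm}
To prove Theorem \ref{main}, it suffices to solve, within the same bound, regular equations with short integer data in which all $u_i$ are nonzero and a short power of two $R\ge2$ is known with
\begin{equation}\label{norm}
\|y^*\|_\infty\le R,\qquad \|u_i\|_1\le R,\qquad |z_i(y^*)|\ge 1/R\qquad(1\le i\le n).
\end{equation}
\end{lemma}

\begin{proof}
Terms with $u_i=0$ are constant and can be moved into $c$. For a diagonal matrix $\Sigma$ with entries $\pm1$, put $J_\Sigma=G-V\Sigma U$ and
\[
y_\Sigma(\eta)=J_\Sigma^{-1}\bigl(c+V\Sigma b+(\eta,\eta^2,\dots,\eta^r)^T\bigr).
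\]
Then $\det(J_\Sigma)\,z_i(y_\Sigma(\eta))$ is an integer polynomial in $\eta$. It is nonzero because $u_i^TJ_\Sigma^{-1}\ne0$. Hadamard's inequality gives a short integer $N$ that bounds its coefficients for all $i$ and $\Sigma$. The lowest nonzero term dominates on $(0,\eta_0]$, where $\eta_0=1/(2N+1)$, so there is no root in this interval.

Replace $c$ by $c+(\eta_0,\dots,\eta_0^r)^T$. The new solution is $y_\Sigma(\eta_0)$ for some $\Sigma$ with $\Sigma_{ii}z_i(y_\Sigma(\eta_0))\ge0$ for all $i$. These inequalities are strict and persist on $(0,\eta_0]$, so they hold weakly at $\eta=0$. Thus $y_\Sigma(0)$ solves the original equation, and $\Sigma$ can be read off from the new solution.

Multiplying the new equation by $(2N+1)^r$ makes its data short integers. Cramer's rule then gives $R$.
\end{proof}

\section{Proposed Method}\label{sec:method}
We first show what a solution of a convex relaxation reveals about $y^*$. We then state the method and analyze its convergence. Throughout this section, \eqref{red} is regular and normalized as in Lemma \ref{lem:norm}.

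\subsection{Relaxed Solutions}
A \emph{relaxed solution} is a pair $(y,s)\in\R^r\times\R^n$ with
\[
Gy-Vs=c,\qquad s_i\ge|z_i(y)|\quad(1\le i\le n).
\]
For such a pair put
\[
\lambda_i=s_i-|z_i(y)|,\qquad a_i=\lambda_iv_i,
\]
so that $F(y)=\sum_ia_i$. We call nonnegative numbers $\mu_1,\dots,\mu_n$ \emph{weights} for $(y,s)$ if
\begin{equation}\label{weights}
|w^Ta_i|\le\mu_i\sum_{j=1}^n|w^Ta_j|\qquad\text{for all }w\in\R^r\text{ and all }i.
\end{equation}

\begin{lemma}\label{lem:key}
Let $(y,s)$ be a relaxed solution with $y\ne y^*$, and let $\mu_i$ be weights for it. Then the set $Y=\{i:|z_i(y^*)|\le2s_i\}$ satisfies $\sum_{i\in Y}\mu_i>1/2$.
\end{lemma}

\begin{proof}
Suppose that the sum is at most $1/2$. By \eqref{weights},
\[
\sum_{i\in Y}|w^Ta_i|\le\sum_{i\notin Y}|w^Ta_i|\qquad\text{for all }w.
\]
The right-hand side is the support function of the convex set $\sum_{i\notin Y}[-1,1]a_i$. This set therefore contains $\sum_{i\in Y}a_i$, that is,
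\[
\sum_{i\in Y}a_i=\sum_{i\notin Y}\theta_ia_i\qquad\text{with }|\theta_i|\le1.
\]
Define $s_i'=|z_i(y)|$ for $i\in Y$, and $s_i'=s_i+\theta_i\lambda_i$ for $i\notin Y$. Then $Vs'=Vs$. For $i\notin Y$ we have
\[
|z_i(y)|\le s_i'\le 2s_i<|z_i(y^*)|.
\]
So for every $i$, the number $s_i'$ lies between $|z_i(y)|$ and $|z_i(y^*)|$, and
\[
\bigl|s_i'-|z_i(y^*)|\bigr|\le|u_i^T(y-y^*)|.
\]
Hence $s'-|Uy^*+b|=DU(y-y^*)$ for some $D\in\DD$. Subtracting $Gy^*-V|Uy^*+b|=c$ from $Gy-Vs'=c$ gives $(G-VDU)(y-y^*)=0$. This contradicts regularity.
\end{proof}

Weights of small total are familiar from sampling for $\ell_1$ regression \cite{Clarkson}. We compute them by the exchange procedure for barycentric spanners \cite{AK}.

\begin{lemma}\label{lem:weights}
Let $(y,s)$ be a relaxed solution with $F(y)\ne0$ whose entries are short and have a common short denominator. With $n(rL)^{O(1)}$ bit operations one can compute weights such that $\sum_i\mu_i\le2r$, and $\mu_i=0$ whenever $\lambda_i=0$.
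\end{lemma}

\begin{proof}
Maintain a basis $p_1,\dots,p_k$ of the span of the $a_i$, in which each $p_j$ is a combination of the $a_i$ with coefficients in $\{0,\pm1\}$. Initially choose it among the $a_i$. Write $a_i=\sum_j\gamma_{ij}p_j$. If $\sum_i|\gamma_{ij}|>2$ for some $j$, replace $p_j$ by $\sum_i\operatorname{sign}(\gamma_{ij})a_i$. This more than doubles the $k$-dimensional volume spanned by the basis. That volume always lies between two fixed positive short numbers, so there are $(rL)^{O(1)}$ exchanges.

At the end put $\mu_i=\sum_j|\gamma_{ij}|$. The total is at most $2k\le2r$. Inequality \eqref{weights} holds because $|w^Tp_j|\le\sum_i|w^Ta_i|$ for each $j$.
\end{proof}

\subsection{The Slab Method}
A \emph{clause} is a set of at most $f$ affine functions on $\R^r$, with $f$ as in Theorem \ref{thm:net}. It is \emph{valid} if $|\phi(y^*)|\le1$ for at least one member $\phi$. A valid clause thus places $y^*$ in a union of at most $f$ slabs. The method keeps a list of valid clauses.

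A \emph{frame} for the list consists of $r$ functions $\phi_1,\dots,\phi_r$ that occur in its clauses, have linearly independent gradients $g_1,\dots,g_r$, and satisfy the following condition:
\begin{equation}\label{frame}
\text{every clause has a member with gradient }\sum_{j=1}^r\gamma_jg_j,\text{ where all }|\gamma_j|\le1.
\end{equation}
The \emph{box} of the frame is $\{y:|\phi_j(y)|\le1,\ 1\le j\le r\}$. Put $K=16r^3f$. Dividing the range $[-1,1]$ of each $\phi_j$ into $K$ equal intervals divides the box into $K^r$ closed \emph{cells}.

For a cell $C$ with center $p$, let $\delta_i=\max_{y\in C}|u_i^T(y-p)|$. If $u_i=\sum_j\gamma_jg_j$, then
\begin{equation}\label{delta}
\delta_i=\|\gamma\|_1/K>0.
\end{equation}
Call the index $i$ \emph{near} if $|z_i(p)|\le\delta_i$. For a near index, $|z_i|\le2\delta_i$ on $C$. For any other index, $z_i$ has constant sign on $C$, so $|z_i|$ is affine there. The \emph{test} of $C$ is the following linear feasibility problem in $(y,s)$:
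\begin{equation}\label{test}
y\in C,\qquad Gy-Vs=c,\qquad
\begin{cases}
|z_i(y)|\le s_i\le2\delta_i&\text{if $i$ is near},\\
s_i=|z_i(y)|&\text{otherwise}.
\end{cases}
\end{equation}
Every solution of \eqref{test} is a relaxed solution.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Slab Method}

\smallskip
\textbf{Input:} A regular equation \eqref{red} and a number $R$ as in Lemma \ref{lem:norm}.
\begin{enumerate}
\item Start with the $r$ one-element clauses $\{y_1/R\},\dots,\{y_r/R\}$.
\item Run through the frames of the list and their cells until a feasible test is found. Let $(y,s)$ be a solution of that test.
\item If $F(y)=0$, return $y$.
\item Compute weights $\mu_i$ by Lemma \ref{lem:weights}. Let $\omega_i$ be the least integer power of two with $\omega_i\ge4\delta_i$. Apply Theorem \ref{thm:net} to the multiset containing $\lceil n\mu_i\rceil$ copies of $z_i/\omega_i$ for each $i$.
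\item From the selected functions, discard those with $\omega_i<1/R$. Append the others to the list as one clause, and go to Step 2.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:valid}
Step 2 always finds a feasible test, and every clause in the list is valid.
\end{lemma}

\begin{proof}
The initial clauses are valid by \eqref{norm}. Suppose that all current clauses are valid, and choose from each a member with $|\phi(y^*)|\le1$. The gradients of these members span $\R^r$, because of the initial clauses. Take $r$ of them whose determinant has the largest absolute value. By Cramer's rule they satisfy \eqref{frame}. The box of this frame contains $y^*$. For a cell containing $y^*$, the pair $(y^*,|Uy^*+b|)$ solves \eqref{test}. Hence Step 2 succeeds.

Now consider whichever cell Step 2 selects, and suppose that $F(y)\ne0$. If $\mu_i>0$, then $\lambda_i>0$, so $i$ is near and $2s_i\le4\delta_i\le\omega_i$. By Lemma \ref{lem:key}, more than $n/2$ functions of the multiset in Step 4 satisfy $|\phi(y^*)|\le1$. The multiset has at most $(2r+1)n\le3rn$ elements. Theorem \ref{thm:net} therefore selects a function $z_i/\omega_i$ with $|z_i(y^*)|\le\omega_i$. By \eqref{norm}, it is not discarded in Step 5.
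\end{proof}

The numbers in the algorithm do not grow from one iteration to the next. Applying \eqref{frame} to the initial clauses shows that the coefficient vector of $u_i$ in any frame has $\ell_1$ norm at most $rR\|u_i\|_1\le rR^2$. Thus $\omega_i<8\delta_i\le R^2$. Every appended function has the form $z_i/\omega$, with $\omega$ a power of two in $[1/R,R^2]$. Consequently each cell has a short description, and its numbers $\delta_i$ are short with a common short denominator.

\begin{lemma}\label{lem:lp}
A test \eqref{test} can be decided with $n(rL)^{O(1)}$ bit operations. If it is feasible, the same work yields a solution whose entries are short and have a common short denominator.
\end{lemma}

\begin{proof}
Let $\Omega$ be the nonempty polytope defined by \eqref{test} without the equation $Gy-Vs=c$. Let $\mathcal P\subset\R^r$ be its image under $(y,s)\mapsto Gy-Vs-c$. We must decide whether $0\in\mathcal P$.

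Consider the minimization of a linear function with coefficient vector $w$ over $\mathcal P$. For a near index it is optimal to take $s_i=2\delta_i$ if $w^Tv_i>0$, and $s_i=|z_i(y)|$ otherwise. What remains is to minimize a convex piecewise affine function of $y$ over $C$. Its affine pieces have encoding length polynomial in $r$, $L$ and the length of $w$. Its value and a subgradient are obtained in one pass through the $n$ terms. By Theorem \ref{thm:gls}, polynomially many passes give a lowest vertex of its epigraph over $C$.

At this vertex, $y$ is determined by $r$ independent equations taken from the facets of $C$ and the equations $z_i(y)=0$. So the resulting pair $(y,s)$ is short with a common short denominator, and its image is short, whatever $w$ is. In particular, all vertices of $\mathcal P$ are short.

Apply Theorem \ref{thm:gls} again, now to decide whether $0\in\mathcal P$ with this optimization routine. It makes $(rL)^{O(1)}$ calls. The answers to these calls are equally correct for the convex hull of the returned points. So if the outcome is $0\in\mathcal P$, then $0$ already lies in that hull. A linear program of size $(rL)^{O(1)}$ expresses $0$ as a convex combination of at most $r+1$ affinely independent returned points. The coefficients are short by Cramer's rule. The same combination of the corresponding pairs $(y,s)$ solves \eqref{test}.
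\end{proof}

\subsection{Convergence Analysis}
The cell selected in Step 2 need not contain $y^*$, and the method never learns which member of a clause is satisfied. We bound the number of iterations by showing that each new clause excludes a vector that all earlier clauses allow.

\begin{lemma}\label{lem:witness}
Whenever a clause is appended, there is a vector $e\in\R^r$ with $\|e\|_\infty\le R$ such that
\begin{enumerate}
\item[(i)] every earlier clause has a member whose gradient $g$ satisfies $|g^Te|\le1$;
\item[(ii)] the gradient $g$ of every member of the new clause satisfies $|g^Te|\ge2r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_r$ be the gradients of the frame selected in Step 2. Choose $\theta$ uniformly in $[-1/r,1/r]^r$, and define $e$ by $g_j^Te=\theta_j$. Condition \eqref{frame} gives (i) for every $\theta$. For the initial clauses, (i) says that $\|e\|_\infty\le R$.

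Let $g=u_i/\omega_i=\sum_j\gamma_jg_j$ be a gradient in the new clause. By \eqref{delta}, $\|\gamma\|_1=K\delta_i/\omega_i>K/8$. Hence $|\gamma_j|>K/(8r)$ for some $j$. With the other coordinates of $\theta$ fixed, the inequality $|g^Te|<2r$ confines $\theta_j$ to an interval of length less than $32r^2/K$. Its probability is therefore less than $16r^3/K=1/f$. Since the clause has at most $f$ members, some $\theta$ satisfies (ii).
\end{proof}

The next lemma bounds the length of any such sequence. Its second step adapts the argument by which \cite{APPRS} derives polynomial Ramsey bounds from Theorem \ref{thm:apprs}.

\begin{lemma}\label{lem:count}
For $1\le j\le T$, let $e_j,g_{j1},\dots,g_{jf}\in\R^r$ satisfy $\|e_j\|_\infty\le R$ and $\|g_{ja}\|_\infty\le R^2$. Suppose that
\[
\min_a|g_{ja}^Te_j|\ge2r\quad\text{for all }j,\qquad
\min_a|g_{ja}^Te_k|\le1\quad\text{for all }j<k.
\]
Then $T\le h^{fq}$, where $h=r\log_2(rR^3)$ and $q=2f(r+2)+2$.
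\end{lemma}

\begin{proof}
Call a set of indices an \emph{$a$-chain} if $|g_{ja}^Te_k|\le1$ for all $j<k$ in it.

\emph{Step 1: every $a$-chain has at most $h$ elements.} Renumber the chain as $1,\dots,m$. For $1\le j\le m+1$, let $X_j$ consist of $e_j,\dots,e_m$ and the $r$ coordinate vectors divided by $R^2$. Let $\Delta_j$ be the largest absolute determinant of $r$ vectors from $X_j$. Then $\Delta_{m+1}=R^{-2r}$ and $\Delta_1\le(rR)^r$.

Let $x_1,\dots,x_r\in X_{j+1}$ attain $\Delta_{j+1}$, and write $e_j=\sum_i\gamma_ix_i$. We have $|g_{ja}^Tx_i|\le1$ for all $i$, while $|g_{ja}^Te_j|\ge2r$. So $|\gamma_i|\ge2$ for some $i$. Replacing $x_i$ by $e_j$ gives $\Delta_j\ge2\Delta_{j+1}$. Hence $2^m\le(rR^3)^r$, that is, $m\le h$.

\emph{Step 2: a long sequence contains long chains.} For a nonempty index set $J$, let $m_a(J)$ be the largest size of an $a$-chain in $J$, and put $\pi(J)=\prod_{a=1}^fm_a(J)$. We prove by induction on $|J|$ that
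\begin{equation}\label{product}
\pi(J)\ge|J|^{1/q}.
\end{equation}
This is clear if $|J|=1$. Otherwise, split $J$ into an earlier and a later part, each of size at least $|J|/4$. For each $a$ and each sign in turn, apply Theorem \ref{thm:apprs} in $\R^{r+1}$ to the vectors $(\pm g_{ja},1)$ of the earlier part and the vectors $(e_k,1)$ of the later part, and pass to the subsets obtained.

After these $2f$ applications we have nonempty sets $J_1$ and $J_2$, each of size at least $2^{-q}|J|$. For each $a$, the inequality $|g_{ja}^Te_k|\le1$ holds either for all or for none of the pairs $(j,k)\in J_1\times J_2$. By hypothesis it holds for all of them for some $a$. For this $a$, the union of an $a$-chain in $J_1$ and an $a$-chain in $J_2$ is an $a$-chain, so
\[
m_a(J)\ge m_a(J_1)+m_a(J_2).
\]
For every other $a'$ we have $m_{a'}(J)\ge\max\{m_{a'}(J_1),m_{a'}(J_2)\}$. Therefore
\[
\pi(J)\ge\pi(J_1)+\pi(J_2)\ge2\bigl(2^{-q}|J|\bigr)^{1/q}=|J|^{1/q}.
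\]
This proves \eqref{product}. Together with Step 1 it gives $T^{1/q}\le h^f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Normalize by Lemma \ref{lem:norm} and run Algorithm 1. It is well defined by Lemma \ref{lem:valid}, and it can only stop at the solution.

Suppose that $T$ clauses have been appended. List the gradients of the $j$th one as $g_{j1},\dots,g_{jf}$, with repetitions if necessary. They have the form $u_i/\omega_i$ with $\omega_i\ge1/R$, so $\|g_{ja}\|_\infty\le R^2$. With the vectors supplied by Lemma \ref{lem:witness}, Lemma \ref{lem:count} gives $T\le h^{fq}$. Here $h\le(2r)^{O(1)}L$ and $fq=O(r^5\log^22r)$. In particular, the algorithm terminates.

An iteration examines at most $(r+fT)^r$ candidate frames. Checking \eqref{frame} for a candidate takes at most $r+fT$ linear systems of order $r$. Each frame requires at most $K^r$ tests, each costing $n(rL)^{O(1)}$ by Lemma \ref{lem:lp}. Steps 3--5 cost $nL^{O(r^2)}$ by Lemma \ref{lem:weights} and Theorem \ref{thm:net}. Since $L\ge2$, the total is at most
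\[
n\,(2rL)^{O(r^6\log^22r)}\le nL^{O(r^7)}.\qedhere
\]
\end{proof}

\begin{remark}
Regularity need not be verified in advance. One can run the method for the stated number of operations and substitute its output into \eqref{red}. This either produces an exact solution or proves that the equation is not regular.
\end{remark}

\section{Applications and Examples}\label{sec:examples}
We first return to \eqref{ngave} with real data. The quantity $\|(A-DB)^{-1}\|$, which must be below $1/(3\|B\|)$ in \cite{KD}, now enters only through its logarithm.

\begin{corollary}\label{cor:real}
Let \eqref{ngave} be regular, and let a factorization $B=UW$ with inner dimension $r\le n$ be given. Let $H\ge2$ be a known upper bound for $n$, $1/\varepsilon$, $\|U\|$, $\|W\|$, $\|d\|$ and $\max_{D\in\DD}\|(A-DB)^{-1}\|$. Then a vector within distance $\varepsilon$ of the solution $x^*$ can be computed by solving $r$ linear systems with matrix $A^T$ and one with matrix $A$, and performing $n(\log_2 2H)^{O(r^7)}$ further arithmetic operations and comparisons.
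\end{corollary}

\begin{proof}
Compute $V=WA^{-1}$ and $c=Vd$. Then $y^*=Wx^*$ solves \eqref{red} with $G=I$ and $b=0$, and $x^*=A^{-1}(d+|Uy^*|)$. We have $\|V\|\le H^2$ and $\|y^*\|\le H^3$. The identity
\[
(I-VDU)^{-1}=I+W(A-DB)^{-1}DU
\]
shows that this reduced equation is regular, with inverses of norm at most $2H^3$.

Round the entries of $U,V,c$ to multiples of $2^{-p}$, where $p=O(\log H)$ is chosen so that each of the three changes has norm at most $\eta=H^{-20}$. Each matrix $VDU$ changes by at most $2H^2\eta$. By the Neumann series, the rounded equation is regular, with inverses of norm at most $4H^3$. Its residual at $y^*$ is at most $3H^5\eta$. By \eqref{secant}, its solution $\tilde y$ satisfies $\|\tilde y-y^*\|\le12H^8\eta$.

After multiplication by $2^{2p}$, the rounded equation has integer data with $O(\log H)$ bits, so Theorem \ref{main} yields $\tilde y$. The vector $x=A^{-1}(d+|U\tilde y|)$ satisfies $\|x-x^*\|\le12H^{10}\eta\le1/H\le\varepsilon$.
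\end{proof}

If $A$ has fixed bandwidth, each of the $r+1$ linear systems costs $O(n)$ operations. The whole computation is then nearly linear in $n$ for fixed $r$ and $H=n^{O(1)}$.

Recall that a $P$-matrix is a square matrix whose principal minors are all positive.

\begin{corollary}\label{cor:exact}
Let $\alpha$ be a positive integer, and let $U\in\mathbb Z^{n\times r}$, $W\in\mathbb Z^{r\times n}$ and $b,d\in\mathbb Z^n$. Suppose that $\alpha$ and all entries have absolute value at most $2^\ell$. Each of the following problems can be solved exactly with $nL^{O(r^7)}$ bit operations:
\begin{enumerate}
\item[(i)] equation \eqref{ngave} with $A=\alpha I$ and $B=UW$, provided that it is regular;
\item[(ii)] the LCP $x\ge0$, $Mx+b\ge0$, $x^T(Mx+b)=0$ with $M=\alpha I+UW$, provided that $M$ is a $P$-matrix.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), solve $\alpha y-W|Uy|=Wd$ and put $x=(d+|Uy|)/\alpha$. This reduced equation is regular because $\det(\alpha I_r-WDU)=\alpha^{r-n}\det(\alpha I_n-DB)$.

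For (ii), put $y=Wx$ and $z=Uy+b$. The complementarity conditions say that $x=(|z|-z)/(2\alpha)$. The LCP is thus equivalent to
\[
(2\alpha I+WU)y-W|Uy+b|=-Wb.
\]
For $D\in\DD$ and $E=(I-D)/2$,
\[
\det(2\alpha I_r+WU-WDU)=2^r\alpha^{r-n}\det\bigl(\alpha(I-E)+EM\bigr).
\]
The last determinant is affine in each $E_{ii}\in[0,1]$. When all $E_{ii}\in\{0,1\}$, it is a positive multiple of a principal minor of $M$. It is therefore positive, and Theorem \ref{main} applies.
\end{proof}

The next two examples show that small rank does not make the iterations of \cite{KD} converge.

\begin{example}
The scalar equation $x-\frac12|x|=-1$ is regular and has the solution $-2/3$. From $x_0=2$, the first half of a Traub step gives $-2$ and the second half returns to $2$. So the iteration never leaves its starting point.
\end{example}

\begin{example}
Let $A=I$ and
\[
B=\frac34\begin{bmatrix}0&1&1\\-1&0&1\\-1&-1&0\end{bmatrix}.
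\]
This matrix has rank two. For $D=\operatorname{diag}(t_1,t_2,t_3)\in\DD$,
\[
\det(I-DB)=1+\tfrac9{16}(t_1t_2+t_1t_3+t_2t_3)\ge\tfrac7{16},
\]
so the equation is regular. Choose $d$ so that $x^*=(-1,0,1)^T$. Then $Bx^*>0$, and the Picard map $x\mapsto d+|Bx|$ has Jacobian $B$ near $x^*$. Since $\rho(B)=3\sqrt3/4>1$, the solution is an unstable fixed point of this map and of its two-step version. Neither map is a contraction in any norm.
\end{example}

Finally, we show that the speed of the method depends on regularity, and not on small rank alone. The reduction follows the idea of encoding cliques by sums of piecewise linear functions, used in \cite{FGHS} for neural network verification.

\begin{proposition}\label{prop:hard}
Unless the exponential time hypothesis fails, there is no computable function $\psi$ such that solvability of arbitrary equations \eqref{red} with $O(\log n)$-bit integer data can be decided in time $\psi(r)\,n^{o(r)}$. The same holds for \eqref{ngave} with $\operatorname{rank}B\le r$.
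\end{proposition}

\begin{proof}
For a set $S$ of integers $t_1<\dots<t_m$,
\[
2\operatorname{dist}(t,S)=2\sum_{j=1}^m|t-t_j|-\sum_{j=1}^{m-1}|2t-t_j-t_{j+1}|+t_1-t_m .
\]
Indeed, both sides agree for $t\le t_1$ and have the same changes of slope.

Take a simple graph on $S_1=\{1,\dots,N\}$ with at least one edge, and let $S_2=\{v+Nv':v\text{ and }v'\text{ are adjacent}\}$. The function
\[
\Psi(y)=\sum_{j=1}^r\operatorname{dist}(y_j,S_1)+\sum_{j<k}\operatorname{dist}(y_j+Ny_k,S_2)
\]
vanishes exactly when $y_1,\dots,y_r$ are the vertices of a clique. The equation $2\Psi(y)=0$, together with $r-1$ zero rows, has the form \eqref{red} with $N\le n=O(r^2N^2)$ and $O(\log n)$-bit data. Under the exponential time hypothesis, the existence of an $r$-clique cannot be decided in time $\psi(r)N^{o(r)}$ \cite{CHKX}.

To obtain an equation \eqref{ngave}, use the unknowns $(y,x_0,s)$ and the rows
\[
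x_0=1,\qquad Gy-Vs=c,\qquad s-|Uy+bx_0|=0.
\]
The matrix inside the absolute value has rank at most $r+1$.
\end{proof}

\begin{remark}
When $B$ is singular, regularity is stronger than unique solvability for every $d$. For instance, the system $x_j-|x_1-x_2|=d_j$, $j=1,2$, is always uniquely solvable but is not regular. Our algorithmic results assume regularity. Each of the four sufficient conditions in \cite[Theorem 1]{KD} implies it, because each gives $\rho(DBA^{-1})<1$ for all $D\in\DD$.
\end{remark}

\section{Conclusions}\label{sec:concl}
For fixed rank, a regular reduced equation with integer data can be solved exactly in time nearly linear in $n$ and polynomial in the number of digits. This gives a solver for every regular NGAVE of fixed rank, with no smallness condition on $A^{-1}$ or $B$, and for $P$-matrix LCPs that are low-rank modifications of a positive multiple of the identity. Under the exponential time hypothesis, no comparable bound holds without regularity.

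The exponent of the bit length in Theorem \ref{main} depends on $r$. The theorem therefore gives fixed-parameter tractability in the rank for entries with $(\log n)^{O(1)}$ bits, but not for unrestricted binary input. We do not know whether $\psi(r)\,n$ arithmetic operations suffice for all regular equations \eqref{red} with real data.

\end{document}
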